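\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cs}{\mathcal S_{Y|X}}
\newcommand{\T}{\mathcal T}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\msir}{\mathrm{SIR}_{\mathrm M}}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{Inverse regression with almost as many clusters as observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse regression can be adapted to a clustered predictor by fitting a mixture model and working within each component. Fitting $q$ normal components in dimension $p$ takes order $pq$ observations. We show that dimension reduction takes only $(p+q)^{1+o(1)}$. When the within-cluster covariance is roughly known, a polynomial-time procedure estimates the component-wise sliced inverse regression matrix at this sample size. The means, the weights and the link function are arbitrary, and the clusters need not be separated. Under coverage and a moment condition, a refinement estimates the central subspace at the minimax rate $(p/n)^{1/2}$, with a constant free of $q$. Conversely, low-degree methods need about $(pq)^{1/2}$ observations, so a computational cost of clustering appears precisely when $q$ outgrows $p$. They need about $pq^{1/2}$ observations for a second-order signal, and $p^{(q-2)/2}$ if the covariance is unknown.
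\end{abstract}

\section{Introduction}

Sufficient dimension reduction (SDR) seeks a matrix $\beta_0\in\R^{p\times d}$ such that
\begin{equation}\label{sdr}
Y\indep X\mid \beta_0\tp X ,
\end{equation}
without modeling how the response $Y$ depends on $\beta_0\tp X$. The smallest column space of such a matrix is the central subspace $\cs$ (Cook, 1998). Inverse regression methods, such as sliced inverse regression (SIR; Li, 1991) and the sliced average variance estimator (SAVE; Cook and Weisberg, 1991), are fast and $n^{1/2}$-consistent, but they need $E(X|\beta_0\tp X)$ to be linear. Localized methods (Xia et al., 2002; Wang et al., 2020) avoid that condition, but they rely on Euclidean neighborhoods, which become uninformative as $p$ grows.

Luo and Guo (2023) proposed a compromise, following cluster-based work by Li, Cook and Nachtsheim (2004), Kuentz and Saracco (2010) and Guan, Xie and Zhu (2017). Their method $\msir$ fits a mixture with $q$ components to $X$, applies SIR in each component, and pools the results. They regard $q$ as indexing a path from SIR, at $q=1$, to localized methods, at $q=n$. Their theory covers the start of this path: $q$ is fixed and an $n^{1/2}$-consistent mixture fit is taken as given. In high dimensions it also requires a known $q$ and separated components with sparse discriminant directions. They single out the fitting of the mixture as an unresolved difficulty.

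Better fitting algorithms cannot remove this difficulty. The density of a mixture of $q$ spherical normal distributions can now be learned in polynomial time (Do and Dao, 2026), but any method needs order $pq$ observations to learn it (Acharya et al., 2014). A procedure that starts from a mixture fit is therefore confined to $q\lesssim n/p$. When $n$ is close to $p$, this leaves almost nothing of the path.

In this paper, we show that nearly the whole path is available, at no cost in the rate. Suppose that the components are normal with covariance $I_p$, or close to it, and that
\begin{equation}\label{size}
n\ \ge\ (p+q)\exp\{C(\log n)^{1/2}\log\log n\}.
\end{equation}
This holds for large $n$ if $p+q\le n^{1-a}$ with any fixed $a>0$. We estimate the candidate matrix of $\msir$ to any fixed accuracy in polynomial time, with no assumption on the means, the weights or the link (Theorem~\ref{thm:omega}). If that matrix has rank $d$ and $X$ has slightly more than two moments in each direction, we estimate $\cs$ with squared error of the optimal order $p/n$ (Corollary~\ref{cor}). For example, $p=q=n^{0.99}$ is allowed. A typical cluster then has $n^{0.01}$ observations in dimension $n^{0.99}$, so its mean cannot be estimated.

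The main new step is a way to construct neighborhoods. We minimize a spectral norm over the feasible set of the $k$-means relaxation of Peng and Wei (2007). The solution need not recover the clusters, but neighbors have nearly equal latent means in all but $O(\log n)$ directions (Theorem~\ref{thm:sdp}). We use SIR in the directions where this holds and local polynomial regression in the few others. Kumar and Kannan (2010) used the spectral norm to measure the spread of clusters, and Mixon, Villar and Ward (2017) used the relaxation for denoising, both under separation conditions. That a distribution of small entropy can be split into pieces with small covariance is a theme of Eldan (2020). Here the pieces must be found from noisy data.

We also prove a converse for low-degree polynomial methods (Theorem~\ref{thm:low}). In this framework, a sample size of $p^{1+o(1)}$ is achievable if and only if $q\le p^{1+o(1)}$. The converse further shows that second-order methods cannot have an additive sample size $p+q$, and that some knowledge of the within-cluster covariance is necessary.

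For a normal predictor, the computational sample size of SDR was determined by Damian et al.\ (2024) and Damian, Lee and Bruna (2025). Yuan et al.\ (2023) estimate a smoothed gradient matrix similar to ours at rate $n^{-1/2}$, given the density of $X$. Diakonikolas et al.\ (2026) learn Boolean multi-index models under designs that include normal mixtures with bounded means, using a power of $p$ that grows with the complexity of the link. To our knowledge, no earlier efficient method has a sample size additive in $p$ and $q$.

Section 2 gives the model. Sections 3, 4 and 5 develop the neighborhoods, the estimator and its refinement. Section 6 contains the lower bound, and Section 7 discusses what remains open. The standard inequalities (F1)--(F3) that we use are stated in the Appendix.

\section{Preliminaries on the mixture model}

We write $v^{\otimes2}=vv\tp$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The distance $\delta(\beta,\beta')$ is the Frobenius distance between the orthogonal projections onto the two column spaces. The predictor is
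\begin{equation}\label{model}
X=M+Z,\qquad Z\sim N(0,I_p),\qquad Z\indep M,\qquad Y\indep M\mid X ,
\end{equation}
where $M$ is latent. In the basic case, $M=\mu_i$ with probability $\pi_i$ for $i=1,\dots,q$.

We replace the response by a vector of $H$ bounded transformations, such as slice indicators, and so assume $Y\in[-1,1]^H$. Take $\beta_0$ to have orthonormal columns. All we use of (\ref{sdr}) is that $E(Y|X)=f(\beta_0\tp X)$ for some measurable $f=(f_1,\dots,f_H)$. The numbers $d$ and $H$ are fixed. Unless stated otherwise, $C$ and $c$ are positive constants depending only on them. ``With high probability'' means with probability $1-O(n^{-2})$.

Let $F_h$ be the convolution of $f_h$ with the standard normal density $\varphi$ on $\R^d$. Define
\begin{equation}\label{omega}
\gamma_h(m)=E(Y_hZ\mid M=m)=\beta_0\nabla F_h(\beta_0\tp m),\qquad
\Omega=\sum_{h=1}^H E\,\gamma_h(M)^{\otimes2}.
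\end{equation}
Note that $\|\gamma_h\|\le1$. In the basic case, the vectors $\pi_i\gamma_h(\mu_i)$ are the columns of the candidate matrix of $\msir$. Thus $\Omega$ has the same column space, which lies in $\cs$. Let $\lambda_d(\Omega)$ be its $d$th largest eigenvalue. The coverage condition $\lambda_d(\Omega)>0$ is generic, by an analyticity argument like that of Cornacchia, Mikulincer and Mossel (2025).

\begin{lemma}
Suppose that $f$ is not invariant, up to null sets, along any direction of $\R^d$. If $q\ge d$ and all $\pi_i>0$, then $\lambda_d(\Omega)>0$ for almost every $(\mu_1,\dots,\mu_q)$.
\end{lemma}

\begin{proof}
If all vectors $\nabla F_h(t)$ were orthogonal to some $v\ne0$, each $F_h$ would be invariant along $v$. So would $f$, because convolution with $\varphi$ is injective. Hence there are $h_1,\dots,h_d$ for which $\det\{\nabla F_{h_1}(t_1),\dots,\nabla F_{h_d}(t_d)\}$ is not identically zero. This function is real analytic, so its zero set is null.
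\end{proof}

Fix an accuracy $\eps\in(0,1/3]$, and put
\[
\sigma=\eps^{-2},\qquad s^2=1+\eps^2,\qquad \eta=\eps^{16},\qquad r=\lceil\eta^{-1}\log n\rceil .
\]
Constants $C_\eps$ may also depend on $\eps$. Through the end of Section 4 we condition on the latent means $M_1,\dots,M_n$ of the sample. A bold letter denotes the $n\times p$ matrix with the corresponding rows. Our only assumption on the means is the following.

\medskip\noindent
(A) \emph{There is a matrix $\mathbf M^\circ$ with at most $q$ distinct rows such that $\|\mathbf M-\mathbf M^\circ\|^2\le\eta n$.}
\medskip

Condition (A) is automatic in the basic case. It also holds, with high probability, in three wider settings.
\begin{itemize}
\item The components have unknown covariances with $I_p\preceq\Sigma_i\preceq(1+c\eta)I_p$, and $p\le n$. Thus a common covariance need only be known up to a small constant relative error, after which we standardize $X$.
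\item The covariances are $\Sigma_i=I_p+A_i^{\otimes2}$, with unknown $A_i$ of bounded rank and norm. Rounding the factors to a grid gives (A) with $q$ multiplied by a constant. For fixed $p$, this covers every finite mixture of nonsingular normal distributions after rescaling.
\item $M$ lies in a set covered by $q$ balls of radius $\eta^{1/2}$, for instance a curve. This covers curved designs with no clusters at all.
\end{itemize}

We will use each observation several times. To keep these uses independent, we split it by adding noise, as in data fission (Leiner et al., 2025; see also Do and Dao, 2026). With our choice of variances, the splitting also smooths the link. We fix one coordinate of $Y$ and drop the subscript $h$.

\begin{lemma}\label{lem:views}
By adding artificial noise to $X$, one can generate $U^{(l)}=M+e^{(l)}$, $l=1,2,3$, and $V=M+e$, where $e^{(l)}\sim N(0,\sigma^2I_p)$ and $e\sim N(0,s^2I_p)$ are mutually independent. Moreover,
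\[
E(Y\mid U^{(1)},U^{(2)},U^{(3)},V)=g(V)+b,\qquad |b|\le\frac2\eps\,\Big\|\beta_0\tp\Big(\sigma^{-2}\sum_l e^{(l)}-\eps^2s^{-2}e\Big)\Big\| .
\]
Here $g(x)$ is a $(2/\eps)$-Lipschitz function of $\beta_0\tp x$ with $|g|\le1$, and $G(m)=E\,g(m+e)$ satisfies $\sup_m\|\nabla G(m)-\gamma(m)\|\le C\eps^2$.
\end{lemma}

\begin{proof}
Let $\tau^2=1-3\sigma^{-2}-s^{-2}$, which lies in $[\eps^2/2,\eps^2]$. Since $\tau^2>0$, the matrix $\mathrm{diag}(\sigma^2,\sigma^2,\sigma^2,s^2)-11\tp$ is positive definite. To four copies of each coordinate of $X$, add a centered normal vector with this covariance. The resulting errors have the stated joint distribution, and each has covariance $I_p$ with $Z$. Regressing $Z$ on them gives
\[
X=V+\sigma^{-2}\sum_le^{(l)}-\eps^2s^{-2}e+\tau Z',
\]
where $Z'$ is standard normal and independent of the four errors. Put $g(x)=Ef\{\beta_0\tp(x+\tau Z')\}$. Its gradient has norm at most $1/\tau\le2/\eps$, which gives the bound on $b$. Finally, $G$ smooths $f$ with variance $s^2+\tau^2=1+O(\eps^2)$. The gradient of this normal kernel on $\R^d$ is within $C\eps^2$ of $\nabla\varphi$ in $L^1$.
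\end{proof}

\section{Constructing neighborhoods without clustering}

Let $\mathcal K$ be the set of symmetric positive semidefinite $n\times n$ matrices with nonnegative entries, unit row sums and trace at most $q$. Each such matrix has eigenvalues in $[0,1]$. We solve the semidefinite program
\begin{equation}\label{sdp}
K\in\arg\min_{K'\in\mathcal K}\ \big\|(\mathbf U^{(1)})\tp(I_n-K')\mathbf U^{(1)}\big\| .
\end{equation}
Row $a$ of $K$ is a probability distribution on the sample, which we treat as the neighborhood of observation $a$. Its quality is measured by the unobserved matrix
\[
D=\frac1n\mathbf M\tp(I_n-K)\mathbf M=\frac1{2n}\sum_{a,j}K_{aj}(M_j-M_a)^{\otimes2}.
\]
Let the columns of $\Gamma$ be the leading $\min(r,p)$ orthonormal eigenvectors of $\widehat D=n^{-1}(\mathbf U^{(2)})\tp(I_n-K)\mathbf U^{(2)}$, and let $Q=I_p-\Gamma\Gamma\tp$.

\begin{theorem}\label{thm:sdp}
Suppose that (A) holds, $p+q\le\eta^2n$ and $n\ge C_\eps$. Then, with high probability,
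\[
\|D\|\le C\sigma^2\qquad\text{and}\qquad\|QDQ\|\le C\eps^4 .
\]
\end{theorem}

\begin{proof}
Write $\mathbf U=\mathbf U^{(1)}$. The matrix $K^\circ$ that averages over equal rows of $\mathbf M^\circ$ belongs to $\mathcal K$, and $(I_n-K^\circ)\mathbf M^\circ=0$. By (A) and (F1),
\begin{equation}\label{value}
n^{-1}\|\mathbf U\tp(I_n-K)\mathbf U\|\le n^{-1}\|\mathbf M-\mathbf M^\circ+\mathbf e^{(1)}\|^2\le\sigma^2(1+C\eta^{1/2}).
\end{equation}
The triangle inequality for $(I_n-K)^{1/2}(\mathbf U-\mathbf e^{(1)})$ now gives $\|D\|\le C\sigma^2$. If $r\ge p$, then $Q=0$ and we are done. So let $r<p$.

For a permutation matrix $\Pi$ and an orthogonal projection $P$ of rank $r$ in $\R^p$, let $S=\frac12\|(I_n-\Pi)\mathbf UP\|_F^2$. Then
\[
ES=\tfrac12\|(I_n-\Pi)\mathbf MP\|_F^2+\sigma^2r(n-\tr\Pi).
\]
The variable $S^{1/2}$ is a $2^{1/2}$-Lipschitz function of $\mathbf e^{(1)}$. By (F1), for $t\ge1$ we have $(ES)^{1/2}\le S^{1/2}+C\sigma t$ with probability at least $1-e^{-t^2}$. The projections of rank $r$ have an $\eta$-net, in spectral norm, of size at most $(C/\eta)^{pr}$. Take
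\[
t^2=(n+2)\log n+pr\log(C/\eta)\le C\eta nr .
\]
With high probability, for all $n!$ matrices $\Pi$ and all $P$ in the net,
\begin{equation}\label{perm}
\tfrac12\|(I_n-\Pi)\mathbf MP\|_F^2+\sigma^2r(n-\tr\Pi)\le(1+\eta^{1/2})S+C\sigma^2\eta^{1/2}nr .
\end{equation}
Both sides are affine in $\Pi$, because $\frac12(I_n-\Pi)\tp(I_n-\Pi)=I_n-\frac12(\Pi+\Pi\tp)$. By Birkhoff's theorem, the doubly stochastic matrix $K$ is a convex combination of permutation matrices. Averaging (\ref{perm}) accordingly, dividing by $nr$ and using (\ref{value}), we obtain
\[
r^{-1}\tr(PD)+\sigma^2(1-q/n)\le\sigma^2(1+C\eta^{1/2}).
\]
Moving $P$ by $\eta$ changes $r^{-1}\tr(PD)$ by at most $2\eta\|D\|$. Hence $r^{-1}\tr(PD)\le C\sigma^2\eta^{1/2}=C\eps^4$ for every $P$ of rank $r$, and so $\lambda_r(D)\le C\eps^4$.

It remains to locate the large eigenvalues. With $\mathbf e'=\mathbf e^{(2)}$, which is independent of $K$,
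\[
n(\widehat D-D-\sigma^2I_p)=\mathbf M\tp(I_n-K)\mathbf e'+(\mathbf e')\tp(I_n-K)\mathbf M+\{(\mathbf e')\tp\mathbf e'-n\sigma^2I_p\}-(\mathbf e')\tp K\mathbf e'.
\]
The matrix $\mathbf M\tp(I_n-K)$ has rank at most $p$ and norm at most $C\sigma n^{1/2}$, and $\|K^{1/2}\|_F^2\le q$. Thus (F1) and (F2) give $\|\widehat D-D-\sigma^2I_p\|\le C\sigma^2\eta$. By Weyl's inequality, $\|QDQ\|\le\lambda_{r+1}(D)+C\sigma^2\eta\le C\eps^4$.
\end{proof}

The proof explains why only $O(\log n)$ directions are lost. Choosing a neighbor among $n$ points carries $\log n$ bits. That is enough for the noise to hide a difference of means in about $\log n$ directions, but not in many more. The spectral norm converts this fact into a bound for each remaining direction. Only feasibility and (\ref{value}) were used, so an approximate solution of (\ref{sdp}) suffices.

\section{Localizing SIR to the neighborhoods}

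Within a neighborhood, $QV$ behaves like a normal vector with a fixed mean, and SIR applies to it. The coordinates $\Gamma\tp V$ have no such structure, but there are few of them. We treat them by local polynomial regression.

Let $u_j=\Gamma\tp U_j^{(3)}$, $R=\sigma r^{1/2}/\eps$ and $k=\lceil R/\eps^2\rceil$. Call a pair $(a,j)$ \emph{close} if $\|u_j-u_a\|\le R$. Call $a$ \emph{regular} if $K_{aa}\le q/(n\eps^2)$ and the close pairs carry at least half of the mass of row $a$. Set $w_{aj}=K_{aj}$ if $a$ is regular and $(a,j)$ is close, and $w_{aj}=0$ otherwise. Define
\[
x_{aj}=\Gamma\tp V_j-u_a,\qquad \widetilde V_j=Q\Big(V_j-\sum_aK_{ja}V_a\Big).
\]
For each regular $a$, regress $Y_j$ and $s^{-2}Y_j\widetilde V_j$ on polynomials of degree at most $k$ in $x_{aj}$, by least squares with weights $w_{aj}$. Denote the two fitted polynomials by $\widehat P_a$ and $\widehat B_a$. The second takes values in $\R^p$.

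Let $N$ be a $N(0,s^2I)$ vector of dimension $\min(r,p)$, independent of everything else, and let $\T\psi(x)=E\psi(x+N)$. On polynomials, $\T$ has the inverse $\T^{-1}P(x)=EP(x+\ii N)$. Our estimator is
\begin{equation}\label{est}
\widehat\gamma_a=\T(\Gamma\nabla\widehat P_a+\widehat B_a),\qquad
\widehat\Omega=\frac1n\sum_{a,j}w_{aj}\,\T^{-1}(\widehat\gamma_a^{\otimes2})(x_{aj}),
\end{equation}
summed over the $H$ coordinates of $Y$. The polynomial $\widehat\gamma_a$ is meant to be evaluated at the unobserved point $m_{aj}=\Gamma\tp M_j-u_a$. The operator $\T^{-1}$ corrects for using $x_{aj}=m_{aj}+\Gamma\tp e_j$ in its place. The target is $\Omega_n=n^{-1}\sum_j\sum_h\gamma_h(M_j)^{\otimes2}$.

\begin{theorem}\label{thm:omega}
For every $\eps\in(0,1/3]$ there is a constant $C_\eps$ with the following property. Suppose that (A) holds, $n\ge C_\eps$, and (\ref{size}) holds with $C=C_\eps$. Then, for every link $f$,
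\[
\|\widehat\Omega-\Omega_n\|\le C\eps
\]
with probability at least $1-1/n$, where the last constant $C$ depends only on $d$ and $H$.
\end{theorem}

\begin{proof}
It suffices to treat one coordinate of $Y$. Let $\Phi$ denote a quantity of the form $\exp\{C'_\eps(\log n)^{1/2}\log\log n\}$, where $C'_\eps$ may increase from line to line. The constant in (\ref{size}) is chosen last, so $\Phi(p+q)/n$ is as small as we need. All statements below hold with high probability, simultaneously for all unit vectors $v\in\R^p$.

\emph{Step 1: the weights.} Since $\Gamma$ is independent of $\mathbf e^{(3)}$ and $\mathbf e$, and $r\ge\log n$, (F1) gives $\|\Gamma\tp e_j^{(3)}\|+\|\Gamma\tp e_j\|\le C\sigma r^{1/2}$ for all $j$. Together with $\|D\|\le C\sigma^2$, this yields
\[
n^{-1}\sum_{a,j}K_{aj}\|u_j-u_a\|^2\le C\sigma^2r=C\eps^2R^2 .
\]
By Markov's inequality, the bound $\tr K\le q$ and the relation $K^2\preceq K$,
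\begin{equation}\label{weights}
\frac1n\sum_{a,j}w_{aj}\ge1-C\eps^2,\qquad \sum_jw_{aj}^2\le\frac q{n\eps^2}.
\end{equation}
All row and column sums of $(w_{aj})$ are at most one. Also $\|m_{aj}\|,\|x_{aj}\|\le C_1R$ whenever $w_{aj}>0$, for a large constant $C_1$. For an array $y=(y_{aj})$, write $\|y\|_w^2=n^{-1}\sum_{a,j}w_{aj}y_{aj}^2$. If $y_{aj}=y_j$, then $\|y\|_w^2\le n^{-1}\sum_jy_j^2$.

\emph{Step 2: polynomials.} Let $|P|$ be the Euclidean norm of the coefficients of a polynomial $P$. Since $k\le C_\eps'(\log n)^{1/2}$, there are at most $(r+1)^{2k}\le\Phi$ monomials of degree at most $2k$. On their span, consider $\T^{\pm1}$, differentiation, translation by a vector of norm at most $C_1R$, and the changes of basis to and from the Hermite polynomials. The matrices of these maps have entries at most $(CR+Ck)^{Ck}\le\Phi$, so their norms are at most $\Phi$. Similarly $|P^2|\le\Phi|P|^2$ if $\deg P\le k$. It follows that, for regular $a$ and $\deg P\le k$,
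\begin{equation}\label{gram}
\|P\|_a^2:=\sum_jw_{aj}EP(m_{aj}+N)^2\ge|P|^2/\Phi .
\end{equation}

Condition on $\mathbf U^{(1)},\mathbf U^{(2)},\mathbf U^{(3)}$. For fixed $a$, the $x_{aj}$ are independent with the distributions of $m_{aj}+N$. Let $\ell=\lceil\log n\rceil$. If $P$ is a monomial of degree at most $2k$ and $w_{aj}>0$, the $L^\ell$ norm of $P(x_{aj})$ is at most $\{CR+C(k\ell)^{1/2}\}^{2k}\le\Phi$. By the Marcinkiewicz--Zygmund inequality and (\ref{weights}), the centered sum $\sum_jw_{aj}\{P(x_{aj})-\T P(m_{aj})\}$ has $L^\ell$ norm at most $\Phi(q/n)^{1/2}$. Markov's inequality and a union bound over $a$ and the monomials give
\begin{equation}\label{lln}
\Big|\sum_jw_{aj}\{P(x_{aj})-\T P(m_{aj})\}\Big|\le\Phi(q/n)^{1/2}|P|\qquad\text{for all $a$ and all $\deg P\le2k$.}
\end{equation}
Applying this to $P^2$ and using (\ref{gram}), we get
\begin{equation}\label{transfer}
|P|^2/\Phi\le\|P\|_a^2\le2\sum_jw_{aj}P(x_{aj})^2\qquad\text{for regular $a$ and $\deg P\le k$.}
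\end{equation}
In particular, the least squares fits are unique.

\emph{Step 3: the responses.} Put $y_j^0=Y_j$ and $y_j^1=s^{-2}Y_jv\tp\widetilde V_j$. Their fits are $\widehat P_a^0=\widehat P_a$ and $\widehat P_a^1=v\tp\widehat B_a$. With $Q$ held fixed, define
\[
g_0(z)=E\,g(z+Qe),\qquad g_1(z)=s^{-2}E\{g(z+Qe)\,v\tp Qe\}.
\]
Both are $(2/\eps)$-Lipschitz functions of $\beta_0\tp z$, bounded by one. Let $\mathcal F$ be generated by $\mathbf U^{(1)},\mathbf U^{(2)},\mathbf U^{(3)}$ and $\mathbf V\Gamma$, and let $z_j=QM_j+\Gamma\Gamma\tp V_j$. Then $V_j=z_j+Qe_j$. Given $\mathcal F$, the pairs $(Y_j,Qe_j)$ are independent and $Qe_j\sim N(0,s^2Q)$. By Lemma~\ref{lem:views}, for $l=0,1$,
\begin{equation}\label{decomp}
y_j^l=g_l(z_j)+\xi_j^l+\zeta_j^l,\qquad|\zeta_j^l|\le E(b_j^2|\mathcal F)^{1/2}+|v\tp(\widetilde V_j-Qe_j)| ,
\end{equation}
where $\xi^0_j=Y_j-E(Y_j|\mathcal F)$ and $\xi_j^1=s^{-2}v\tp\{Y_jQe_j-E(Y_jQe_j|\mathcal F)\}$.

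The bound on $b_j$ gives
\[
E(b_j^2|\mathcal F)\le C\eps^{-2}\Big\{\sigma^{-4}\Big\|\beta_0\tp\sum_le_j^{(l)}\Big\|^2+\eps^4\|\beta_0\tp\Gamma\Gamma\tp e_j\|^2+\eps^4\Big\},
\]
whose average over $j$ is at most $C\eps^2$ by (F1). The vectors $\widetilde V_j-Qe_j$ are the rows of $\{(I_n-K)\mathbf M-K\mathbf e\}Q$. By Theorem~\ref{thm:sdp} and (F2), this matrix has squared norm at most $2n\|QDQ\|+C(p+q+\log n)\le C\eps^4n$. Hence $\|\zeta^l\|_w\le C\eps$.

Let $\mathcal P$ be the orthogonal projection, for $\|\cdot\|_w$, onto arrays of the form $(P_a(x_{aj}))$ with $\deg P_a\le k$. By (\ref{transfer}),
\[
\|\mathcal P\xi^l\|_w^2\le\frac\Phi n\sum_P\|A_P\xi^l\|^2,\qquad A_P=\big(w_{aj}P(x_{aj})\big)_{a,j},
\]
where the sum is over monomials of degree at most $k$. The matrix $A_P$ is $\mathcal F$-measurable, and its entries are at most $\Phi K_{aj}$ in absolute value. So $\|A_P\|\le\Phi$ and $\|A_P\|_F^2\le\Phi q$. Because $Y_j$ is bounded, $Y_jQe_j$ is conditionally sub-Gaussian. Therefore (F2) gives $\|\mathcal P\xi^l\|_w^2\le\Phi(p+q)/n\le\eps^2$, uniformly in $v$.

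\emph{Step 4: approximation.} Let $\psi^l_{aj}(x)=g_l\{QM_j+\Gamma(u_a+x)\}$, so that $g_l(z_j)=\psi^l_{aj}(x_{aj})$. Then
\[
\sup_x|\psi^l_{aj}(x)-\psi^l_{aa}(x)|\le\theta_{aj}:=(2/\eps)\|\beta_0\tp Q(M_j-M_a)\|,
\]
and $\|\theta\|_w^2\le C\eps^{-2}\|QDQ\|\le C\eps^2$. The function $\psi^l_{aa}$ is $(2/\eps)$-Lipschitz in the $d$ variables $\beta_0\tp\Gamma x$. By (F3), there is a polynomial $P_a^l$ of degree at most $k$ within $CR/(\eps k)\le C\eps$ of it on the ball $\|x\|\le2C_1R$. Outside the ball, (F3) gives $|P_a^l(x)|\le C\{\|x\|/(C_1R)\}^k\le C\exp(C_\eps'\|x\|)$. On the other hand, $\Pr(\|N\|>t)\le e^{-ct^2}$ for $t\ge C_1R$, and $R\to\infty$ with $n$. So for $n\ge C_\eps$,
\begin{equation}\label{approx}
E(P_a^l-\psi^l_{aa})^2(m+N)\le C\eps^2\qquad\text{whenever }\|m\|\le C_1R .
\end{equation}
The array $((\widehat P_a^l-P_a^l)(x_{aj}))$ is the image under $\mathcal P$ of $(y_j^l-P_a^l(x_{aj}))$. By (\ref{decomp}) and the bounds above, its $\|\cdot\|_w$ norm is at most $C\eps$. Combining this with (\ref{transfer}), (\ref{approx}) and the bound on $\theta$, we obtain
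\begin{equation}\label{fit}
\frac1n\sum_{a,j}w_{aj}\,\T\{(\widehat P_a^l-\psi_{aj}^l)^2\}(m_{aj})\le C\eps^2,\qquad l=0,1 .
\end{equation}

\emph{Step 5: conclusion.} By Bessel's inequality, $(\T\psi)^2+s^2\|\nabla\T\psi\|^2\le\T(\psi^2)$ for any $\psi$ of polynomial growth. The definitions and Stein's identity give
\[
\Gamma\nabla\T\psi^0_{aj}(m_{aj})=\Gamma\Gamma\tp\nabla G(M_j),\qquad\T\psi^1_{aj}(m_{aj})=v\tp Q\nabla G(M_j).
\]
Hence (\ref{fit}) and Lemma~\ref{lem:views} imply $\|v\tp\{\widehat\gamma_a(m_{aj})-\gamma(M_j)\}\|_w\le C\eps$. Since $\|\gamma\|\le1$, (\ref{weights}) then gives
\[
\big|\,\|v\tp\widehat\gamma_a(m_{aj})\|_w^2-v\tp\Omega_nv\,\big|\le C\eps .
\]
By (\ref{fit}) and $|\psi^l_{aj}|\le1$, we have $n^{-1}\sum_a\|\widehat P_a^l\|_a^2\le C$, the sum being over regular $a$. Thus $n^{-1}\sum_a|v\tp\widehat\gamma_a|^2\le\Phi$ by (\ref{gram}). Finally, apply (\ref{lln}) to the polynomials $\T^{-1}\{(v\tp\widehat\gamma_a)^2\}$. This is allowed because (\ref{lln}) holds for all polynomials at once. It gives
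\[
\big|\,v\tp\widehat\Omega v-\|v\tp\widehat\gamma_a(m_{aj})\|_w^2\,\big|\le\Phi(q/n)^{1/2}\le\eps .
\]
The last two displays prove the theorem.
\end{proof}

For an i.i.d.\ sample, $\Omega_n-\Omega$ is an average of bounded centered matrices supported on a fixed $d$-dimensional space, so Hoeffding's inequality lets us replace $\Omega_n$ by $\Omega$. If $\lambda_d(\Omega)\ge\lambda$, the Davis--Kahan theorem shows that the leading $d$ eigenvectors $\widetilde\beta$ of $\widehat\Omega$ satisfy
\begin{equation}\label{init}
\delta(\widetilde\beta,\beta_0)\le C\eps/\lambda
\end{equation}
with probability at least $1-2/n$. For small $\eps$, the number of eigenvalues above $\lambda/2$ equals $d$.

The number of clusters need not be known, because (A) remains true when $q$ is increased. One may run the procedure with $q=\lfloor n\exp\{-(\log n)^{2/3}\}\rfloor$. The cost is one semidefinite program of size $O(n)$ and $O(n^3)$ further arithmetic operations. The exponents depend neither on the accuracy nor on the link.

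\section{A refinement that attains the minimax rate}

We now improve (\ref{init}) to the parametric rate. In this section the sample is i.i.d.\ from (\ref{model}), the distribution of $M$ need not be discrete, and for some $\alpha\in(0,1]$,
\begin{equation}\label{mom}
\sup_{\|v\|=1}E|v\tp M|^{2+\alpha}\le C_0,\qquad\lambda_d(\Omega)\ge\lambda>0 .
\end{equation}
Constants and tuning parameters may now also depend on $(C_0,\alpha,\lambda)$.

For $\beta\in\R^{p\times d}$ of full rank, let $T=\beta\tp X$ have density $\rho_\beta$. For $u\in\R^d$, define
\[
\Psi_{u,h}(\beta)=E\big[Y_he^{\ii u\tp T}\rho_\beta(T)\{X-E(X|T)\}\big].
\]
This vanishes whenever $\beta$ spans the same space as $\beta_0$. It is an estimating function of the form studied by Ma and Zhu (2012), weighted by the density as in Powell, Stock and Stoker (1989). Write $\chi_A(\omega)=E(Ae^{\ii\omega\tp T})$. Fourier inversion gives
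\begin{equation}\label{fourier}
(2\pi)^d\Psi_{u,h}(\beta)=\int\{\chi_{XY_h}(u-\omega)\chi_1(\omega)-\chi_{Y_h}(u-\omega)\chi_X(\omega)\}\,d\omega .
\end{equation}

For $A\in\{1,X,Y_h,XY_h\}$, the map $\xi\mapsto E(Ae^{\ii\xi\tp X})$ is bounded, and its derivative is bounded and $\alpha$-H\"older in operator norm. This follows from (\ref{mom}), H\"older's inequality and $|e^{\ii t}-1|\le2|t|^\alpha$, with constants free of $p$. For $A\in\{1,X\}$, the bounds also decay like $e^{-c\|\xi\|^2}$, because $Ee^{\ii\xi\tp X}=e^{-\|\xi\|^2/2}Ee^{\ii\xi\tp M}$. We may thus differentiate (\ref{fourier}) under the integral. For bounded $u$, the derivative $\dot\Psi_{u,h}(\beta)$ is bounded and $\alpha$-H\"older, uniformly over $\beta$ within distance $1/2$ of a given matrix with orthonormal columns. No smoothness of $f$ is involved. The next lemma shows that finitely many frequencies identify $\beta_0$ locally.

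\begin{lemma}\label{lem:jac}
There are a finite set $\mathcal U\subset\R^d$ and $c_0>0$, depending only on $(d,H,C_0,\alpha,\lambda)$, with the following property. Let $\Psi$ stack the vectors $\Psi_{u,h}$ for $u\in\mathcal U$ and $h\le H$. Then $\|\dot\Psi(\beta_0)[\Theta]\|\ge c_0\|\Theta\|_F$ whenever $\beta_0\tp\Theta=0$.
\end{lemma}

\begin{proof}
Let $\|\Theta\|_F=1$. Write $\Theta=JB$, where $J$ has at most $d$ orthonormal columns orthogonal to $\beta_0$, and $\|B\|_F=1$. With $T=\beta_0\tp X$ and $\rho=\rho_{\beta_0}$, put
\[
A(t)=\rho(t)^2\var(J\tp X\mid T=t)=\rho(t)a_2(t)-a_1(t)^{\otimes2}.
\]
Here $\rho(t)=E\varphi(t-\beta_0\tp M)$, and $a_1$, $a_2$ are the same expectation with the extra factors $J\tp X$ and $(J\tp X)^{\otimes2}$. All derivatives of $\rho,a_1,a_2$ are uniformly bounded. By (\ref{mom}) and the Cauchy--Schwarz inequality, $\rho$, $a_1$ and their gradients have bounded integrals and uniformly small integrals outside large balls. The same then holds for $\|A\|+\|\nabla A\|$. Since $J\tp Z$ is independent of $(M,T)$, we have $A\succeq\rho^2I$. Also, $\rho$ is uniformly bounded below on each fixed ball.

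Define $\mathcal L_h(\zeta)=\int f_h\operatorname{div}(B\tp\zeta)\,dt$ for vector fields $\zeta$. We claim that, for every complex vector $z$,
\begin{equation}\label{jac}
z\tp J\tp\dot\Psi_{u,h}(\beta_0)[\Theta]=\mathcal L_h(Aze^{\ii u\tp t}).
\end{equation}
First let $f_h$ be smooth with bounded gradient. Replace $Y_h$ in $\Psi_{u,h}(\beta)$ by $f_h(\beta_1\tp X)$. The result vanishes when $\beta_1=\beta$, so its two partial derivatives there are opposite. Hence
\[
\dot\Psi_{u,h}(\beta_0)[\Theta]=-E\big[e^{\ii u\tp T}\rho(T)\{X-E(X|T)\}X\tp\Theta\nabla f_h(T)\big],
\]
and integration by parts gives (\ref{jac}). For general $f_h$, mollify it and apply dominated convergence to both sides, using (\ref{fourier}) on the left.

Next, $\sum_hE\|B\nabla F_h(\beta_0\tp M)\|^2=\tr(B\beta_0\tp\Omega\beta_0B\tp)\ge\lambda$, and $\|\nabla F_h\|\le1$. So there are $h$, a point $t_0$ with $\|t_0\|\le C$, and a unit vector $z_0$ such that $|z_0\tp B\nabla F_h(t_0)|\ge c_1$, for a constant $c_1>0$. Equivalently, $|\mathcal L_h\{z_0\varphi(\cdot-t_0)\}|\ge c_1$. Multiplying by a smooth cutoff gives a field $\zeta_1$, supported in a ball of radius $C$, with $|\mathcal L_h(\zeta_1)|\ge c_1/2$. The field $\zeta=A^{-1}\zeta_1$ has derivatives up to order $d+2$ bounded by $C$.

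Extend $\zeta$ periodically from a large fixed cube. By the tail bound on $\|A\|+\|\nabla A\|$, this changes $\mathcal L_h(A\zeta)$ by at most $c_1/8$. The Fourier coefficients of the extension satisfy $\|z_u\|\le C(1+\|u\|)^{-d-2}$, so its Fourier series converges in $C^1$ at a uniform rate. Hence, for a fixed finite set $\mathcal U$ of frequencies, $|\sum_{u\in\mathcal U}\mathcal L_h(Az_ue^{\ii u\tp t})|\ge c_1/4$. Now (\ref{jac}) and the Cauchy--Schwarz inequality give the result.
\end{proof}

Given a batch of $2n'$ observations, define $\widehat\Psi$ from (\ref{fourier}) as follows. Estimate $\chi_{XY_h}$ and $\chi_{Y_h}$ by averages over the first half, estimate $\chi_1$ and $\chi_X$ by averages over the second, and integrate over $\|\omega\|_\infty\le\log n$. The integral has a closed form.

Given an initial $\widetilde\beta$ with orthonormal columns, we also estimate $\dot\Psi(\widetilde\beta)$, using half of the sample. Differentiate (\ref{fourier}), replace the integral by a Riemann sum over a fixed finite grid, and use sample moments in which observations with $\|X\|^2>C_2p$ contribute zero. Call the result $\widehat{\mathcal J}$. Let $\widehat{\mathcal J}^+$ be its Moore--Penrose inverse as a real linear map on $\mathcal V=\{\Theta:\widetilde\beta\tp\Theta=0\}$. Starting from $\Theta_0=0$, iterate
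\begin{equation}\label{iter}
\Theta_j=\operatorname{proj}\{\Theta_{j-1}-\widehat{\mathcal J}^+\widehat\Psi_j(\widetilde\beta+\Theta_{j-1})\},\qquad j=1,\dots,j_*=\lceil\log_2n\rceil .
\end{equation}
Here $\operatorname{proj}$ is the projection onto $\{\Theta\in\mathcal V:\|\Theta\|_F\le\eps_0\}$, and $\widehat\Psi_j$ uses a fresh batch with $n'=\lfloor n/\{8(j_*-j+1)^2\}\rfloor$. The refined estimator is $\widehat\beta=\widetilde\beta+\Theta_{j_*}$.

\begin{theorem}\label{thm:ref}
Assume (\ref{mom}). There are constants $\eps_0,C_2,C$ and a grid such that the following holds. If $\widetilde\beta$ is independent of the sample, $\delta(\widetilde\beta,\beta_0)\le\eps_0$, $n\ge2$ and $n\ge Cp\log n$, then $E\,\delta^2(\widehat\beta,\beta_0)\le Cp/n$.
\end{theorem}

\begin{proof}
We first show that, for fixed $\beta$ with $\|\beta-\widetilde\beta\|_F\le1/2$ and $(\log n)^{2d}\le n'\le n$,
\begin{equation}\label{var}
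E\|\widehat\Psi(\beta)-\Psi(\beta)\|^2\le Cp/n' .
\end{equation}
Truncating the integral costs at most $C/n$. Let $(A,A')$ be $(XY_h,1)$ or $(Y_h,X)$, so that $E\|A\|^2E\|A'\|^2\le Cp$. The error in a product is
\[
(\widehat\chi_A-\chi_A)\chi_{A'}+(\widehat\chi_A-\chi_A)(\widehat\chi_{A'}-\chi_{A'})+\chi_A(\widehat\chi_{A'}-\chi_{A'}).
\]
The integral of the first term has second moment at most $Cp/n'$, because $\|\chi_{A'}\|$ has a bounded integral. By independence of the halves, that of the second term is at most $Cp(\log n)^{2d}/n'^2$. The integral of the third term is a centered average of copies of $A'\phi(T)$, where $\phi(t)=\int_{\|\omega\|_\infty\le\log n}\chi_A(u-\omega)e^{\ii\omega\tp t}d\omega$. By Plancherel's theorem and the boundedness of $\rho_\beta$,
\[
\int\|\phi\|^2\le C\int\rho_\beta(t)^2\|E(A|T=t)\|^2dt\le CE\|A\|^2 .
\]
Conditioning on $M$ and on the part of $Z$ orthogonal to $\beta$ shows that $\rho_\beta(t)E(\|X\|^2|T=t)\le Cp$ for all $t$. In both cases, therefore, $E\|A'\phi(T)\|^2\le Cp$. This proves (\ref{var}).

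Next, $\|\widehat{\mathcal J}-\dot\Psi(\widetilde\beta)\|\le c_0/8$ with probability at least $1-1/n$. Indeed, the differentiated integrand is uniformly H\"older in $\omega$ and has normal decay, so a fixed grid makes the discretization error as small as we wish. The integrand involves moments of $X$ of order at most two, with bounded weights. Since $\Pr(\|X\|^2>C_2p)\le C/C_2$, truncation changes them by at most $CC_2^{-\alpha/(2+\alpha)}$ in spectral norm. The truncated summands have norm and matrix variance $O(p)$. The matrix Bernstein inequality (Tropp, 2012) then gives any fixed accuracy once $n\ge Cp\log n$.

There is $\Theta_*\in\mathcal V$ with $\|\Theta_*\|_F\le\eps_0$ such that $\widetilde\beta+\Theta_*$ spans the same space as $\beta_0$. Rotate $\beta_0$ so that $\|\beta_0-\widetilde\beta\|_F\le\eps_0$. Then $\|\beta_0\tp\Theta\|_F\le\eps_0\|\Theta\|_F$ on $\mathcal V$. For small $\eps_0$, Lemma~\ref{lem:jac} and the H\"older continuity of $\dot\Psi$ show that $\|\widehat{\mathcal J}[\Theta]\|\ge c_0\|\Theta\|_F/2$ on $\mathcal V$, and that $\|\widehat{\mathcal J}-\dot\Psi(\widetilde\beta+\Theta)\|\le c_0/4$ for $\|\Theta\|_F\le\eps_0$. Since $\Psi(\widetilde\beta+\Theta_*)=0$ and the projection is a contraction, (\ref{iter}) gives
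\[
\|\Theta_j-\Theta_*\|_F\le\tfrac12\|\Theta_{j-1}-\Theta_*\|_F+(2/c_0)\|(\widehat\Psi_j-\Psi)(\widetilde\beta+\Theta_{j-1})\| .
\]
By (\ref{var}), the $L^2$ norm of $\|\Theta_{j_*}-\Theta_*\|_F$ on this event is at most
\[
2^{-j_*}+C\sum_{l\ge0}2^{-l}(l+1)(p/n)^{1/2}\le C(p/n)^{1/2}.
\]
Finally, $\delta(\widehat\beta,\beta_0)\le C\|\Theta_{j_*}-\Theta_*\|_F$, and the exceptional event contributes at most $2d/n$ to the risk.
\end{proof}

Computing $\widetilde\beta$ on one half of the data, with $\eps$ a small multiple of $\lambda\eps_0$, and refining it on the other half gives our main conclusion.

\begin{corollary}\label{cor}
Let $X$ be a mixture of at most $q$ normal distributions with covariance $I_p$, and assume (\ref{mom}). There is a constant $C$, depending only on $(d,H,C_0,\alpha,\lambda)$, such that if $n\ge C$ and (\ref{size}) holds, then the polynomial-time estimator $\widehat\beta$ satisfies
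\[
E\,\delta^2(\widehat\beta,\beta_0)\le Cp/n .
\]
For a general $M$, the same bound holds after adding $2d$ times the probability that (A) fails.
\end{corollary}

The rate cannot be improved even for $q=1$. Take $p\ge2$, $M=0$ and $Y=\pm1$ with $E(Y|X)=\frac12\sin(\beta\tp X)$, so that $\lambda_1(\Omega)=1/(4e)$. The Kullback--Leibler divergence per observation is at most $C\|\beta-\beta'\|^2$, and Fano's inequality gives a risk of at least $cp/n$ for $n\ge p$.

\section{Computational limits of component-wise inverse regression}

We now ask whether the dependence on $q$ is necessary, and whether second-order methods behave in the same way. We use the low-degree framework (see Kunisky, Wein and Bandeira, 2019). Failure of polynomials of degree $p^{o(1)}$ is standard evidence of computational hardness, though it does not prove hardness for all polynomial-time algorithms. Our construction adapts the quadrature device of Diakonikolas, Kane and Stewart (2017), and the calculation extends that of Damian et al.\ (2024) to clustered observations.

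Fix integers $m\ge\kappa\ge1$. In this section $d=H=1$, and constants depend only on $m$ and $\kappa$. Let $h_l$ be the orthonormal Hermite polynomials. Let $\nu$ be the Gauss--Hermite distribution on the $m+2$ zeros of $h_{m+2}$. It has the same moments as $N(0,1)$ up to order $2m+3$. The functions $\varphi^{(b)}(\cdot-t)$, for nodes $t$ and $0\le b\le m$, are linearly independent. Inverting their Gram matrix, we find $f$ in their span with $|f|\le1$ whose smoothing $F=f*\varphi$ satisfies
\begin{equation}\label{jets}
F^{(b)}(t)=c\,h_{m+1}(t)\,1\{b=\kappa\}\qquad\text{for all nodes $t$ and }0\le b\le m .
\end{equation}

Fix cluster labels $W_1,\dots,W_n\in\{1,\dots,q\}$, and let $X_j=\mu_{W_j}+Z_j$. We compare two models.
\begin{itemize}
\item Under $\mathbb P_0$, the $\mu_i$ are i.i.d.\ $N(0,I_p)$, and the $Y_j$ are independent uniform signs.
\item Under $\mathbb P_1$, $\beta$ is uniform on the unit sphere and $\mu_i=t_i\beta+(I_p-\beta^{\otimes2})N_i$, with independent $t_i\sim\nu$ and $N_i\sim N(0,I_p)$. The $Y_j$ are conditionally independent signs with means $f(\beta\tp X_j)$.
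\end{itemize}
Consecutive Hermite polynomials have no common zero. So under $\mathbb P_1$, every cluster has a signal of order $\kappa$ bounded away from zero. For $\kappa=1$ this means $\lambda_1(\Omega)\ge c$. For $\kappa=2$ the signal is $E\{Y(Z^{\otimes2}-I_p)|M=\mu_i\}=F''(t_i)\beta^{\otimes2}$, which is what component-wise SAVE uses.

Let $\mathrm{Adv}_k$ be the supremum of $(E_1S-E_0S)/\var_0(S)^{1/2}$ over nonconstant statistics $S$ that are polynomials of degree at most $k$ in $X_1,\dots,X_n$. The coefficients may be arbitrary functions of the responses and the labels. Let $n_2$ be the number of ordered pairs $j\ne j'$ with $W_j=W_{j'}$.

\begin{theorem}\label{thm:low}
Let $z=(k/p)^{1/2}$. If $z\le1/2$ and $n_2z^{2\kappa}\le1$, then
\[
\mathrm{Adv}_k^2\le\exp\{C(nz^{m+1}+n_2z^{2\kappa})\}-1 .
\]
In particular, let the labels be i.i.d.\ uniform, $k=p^{o(1)}$ and $n\le p^{m/2}$. If $n\le(qp^\kappa)^{1/2}p^{-a}$ for a fixed $a>0$, then $\mathrm{Adv}_k\to0$ in probability as $p\to\infty$.
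\end{theorem}

\begin{proof}
Regard $S$ as a polynomial in the $Z_j$ and the means of the nonempty clusters. Under $\mathbb P_0$, the products of $\prod_{j\in\mathcal A}Y_j$, for $\mathcal A\subseteq\{1,\dots,n\}$, with multivariate Hermite polynomials in these vectors form an orthonormal basis. So $1+\mathrm{Adv}_k^2$ is at most the sum of the squared $\mathbb P_1$-means of the basis elements of Hermite degree at most $k$.

Let $x=t\beta+(I_p-\beta^{\otimes2})N_1$, and let $\mathbf l$ be a multi-index of total degree $l$. The Hermite generating function gives $E\{h_{\mathbf l}(x)|t,\beta\}=(l!/\mathbf l!)^{1/2}\beta^{\mathbf l}h_l(t)$. Write each squared mean using an independent copy $\beta'$ of $\beta$. Summing over the multi-indices of degree $l$ then produces the factor $(\beta\tp\beta')^l$. Given that its cluster has node $t$, an observation $j\in\mathcal A$ with Hermite degree $b$ contributes
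\[
F_b(t)=E\{f(t+\beta\tp Z_j)h_b(\beta\tp Z_j)\}=F^{(b)}(t)/(b!)^{1/2}.
\]
An observation outside $\mathcal A$ contributes zero unless its degree is zero. Hence $1+\mathrm{Adv}_k^2\le\sum_{l\le k}c_lE(\beta\tp\beta')^l$, where $\sum_lc_lx^l=\prod_i\Lambda_{n(i)}(x)$. Here the product is over nonempty clusters, $n(i)$ is the size of cluster $i$, and
\[
\Lambda_j(x)=\sum_{v=0}^j\binom jv\sum_{b_0,\dots,b_v\ge0}x^{b_0+\dots+b_v}\Big(\int h_{b_0}F_{b_1}\cdots F_{b_v}\,d\nu\Big)^2 .
\]
The $c_l$ are nonnegative, and $E(\beta\tp\beta')^l\le(l/p)^{l/2}\le z^l$ for $1\le l\le k$. Therefore $1+\mathrm{Adv}_k^2\le\prod_i\Lambda_{n(i)}(z)$.

Every integral above is bounded by $C$, because $|F_b|\le1$ and, by Cram\'er's inequality, $|h_l(t)|\le Ce^{t^2/4}$ for all $l$. By moment matching, the terms with $v=0$ sum to at most $1+Cz^{m+1}$. For $v=1$, the integral vanishes if $b_0,b_1\le m$, by (\ref{jets}) and the orthogonality of $h_{b_0}$ and $h_{m+1}$ under $\nu$. These terms sum to at most $Cjz^{m+1}$. For $v\ge2$, the integral vanishes unless $b_1,\dots,b_v\ge\kappa$. These terms sum to at most
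\[
C\sum_{v\ge2}\binom jv(2z^\kappa)^v\le Cj(j-1)z^{2\kappa},
\]
where we used $j(j-1)z^{2\kappa}\le n_2z^{2\kappa}\le1$. Multiplying over the clusters proves the bound. The last statement follows from $En_2\le n^2/q$ and Markov's inequality.
\end{proof}

The obstruction is computational. Since $f$ is Lipschitz, the contraction inequality shows that $\sup_{\|\beta\|=1}n^{-1}\sum_jY_jf(\beta\tp X_j)$ is $O_P\{(p/n)^{1/2}\}$ under $\mathbb P_0$. Under $\mathbb P_1$ it stays bounded away from zero. Exhaustive search therefore separates the models with order $p$ observations, whatever $q$ is. Any accurate estimator $\widehat\beta$ also separates them, by evaluating the same average at $\pm\widehat\beta$ on held-out clusters. For $\kappa=1$, so does any accurate estimator of $\Omega$, since $\Omega=0$ under $\mathbb P_0$. Theorem~\ref{thm:low} thus has three consequences within the low-degree framework.

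First, take $\kappa=1$. If $q\le p^{1+o(1)}$, Theorem~\ref{thm:omega} succeeds with $n=p^{1+o(1)}$. If $q\ge p^{1+a}$, then $p^{1+a/2-o(1)}$ observations are needed. The threshold is therefore at $q\approx p$.

Second, take $\kappa=2$. Then $pq^{1/2}$ observations are needed, up to a factor $p^{o(1)}$, even if the labels are known. The additive sample size $p+q$ is a special property of first-order inverse regression.

Third, take $\kappa=1$ and make all labels distinct, so that $n_2=0$. Given $\beta$, the $X_j$ are then i.i.d.\ from the mixture of $N(t\beta,\Sigma)$ over $t\sim\nu$, with the common covariance $\Sigma=2I_p-\beta^{\otimes2}$. This mixture has only $q=m+2$ components, and in each of them the SIR vector $\Sigma^{-1}\operatorname{cov}(X,Y)=F'(t)\beta$ is bounded away from zero. Yet low-degree methods fail with $p^{(q-2)/2}$ observations. Hence some information on the within-cluster covariance is needed for Theorem~\ref{thm:omega}, even when that covariance is common and well conditioned.

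\section{Discussion}

Component-wise inverse regression does not require the components to be estimated. Neighborhoods that are accurate in spectral norm are enough, and a convex program finds them from $(p+q)^{1+o(1)}$ observations. As a result, the rate that SIR attains for a single normal predictor persists until the number of clusters is almost the sample size.

Several questions remain. For $q\gg p$, our bounds $(pq)^{1/2}$ and $q^{1+o(1)}$ do not match, and we have no upper bound for second-order signals. Theorem~\ref{thm:omega} allows arbitrary means, whereas the parametric rate uses the moment condition in (\ref{mom}); we do not know whether that condition can be removed. Normality of $Z$ is used throughout, and we have not treated sparse problems with $p>n$. Finally, our tuning constants were chosen for the proofs and are far too conservative for practice. The numerical behavior of (\ref{sdp}) combined with local fits of low degree deserves a separate study.

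\appendix
\section{Standard inequalities}

\noindent(F1) Let $\psi$ be a $1$-Lipschitz function of a standard normal vector. Then $\var\psi\le1$ and $\Pr(|\psi-E\psi|>t)\le2e^{-t^2/2}$. If $\Xi$ is an $n\times p$ standard normal matrix and $p\le n$, then $\|n^{-1}\Xi\tp\Xi-I_p\|\le C\{(p+\log n)/n\}^{1/2}$ with probability at least $1-n^{-5}$. See Vershynin (2018).

\medskip\noindent(F2) Let $\Xi$ be an $n\times p$ matrix with independent centered rows whose one-dimensional projections have sub-Gaussian norm at most one. For a fixed matrix $A$, with probability at least $1-n^{-5}$,
\[
\|A\Xi\|\le C\{\|A\|_F+\|A\|(p+\log n)^{1/2}\}.
\]
This is the Hanson--Wright inequality (Vershynin, 2018) for $\|A\Xi v\|^2$, with a union bound over a $1/2$-net of unit vectors $v$.

\medskip\noindent(F3) An $L$-Lipschitz function on a ball of radius $R$ in $\R^d$ is uniformly within $C_dLR/k$ of some polynomial of degree at most $k$ (Newman and Shapiro, 1964). In any dimension, a polynomial of degree at most $k$ that is bounded by one on $\{\|x\|\le R\}$ is bounded by $(2\|x\|/R)^k$ outside that ball. This is the extremal property of the Chebyshev polynomials, applied on lines through the origin.

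\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Acharya, J., Jafarpour, A., Orlitsky, A. and Suresh, A. T. (2014). Near-optimal-sample estimators for spherical Gaussian mixtures. arXiv:1402.4746.
\item Cook, R. D. (1998). \emph{Regression Graphics}. Wiley.
\item Cook, R. D. and Weisberg, S. (1991). Discussion of Li (1991). \emph{J. Amer. Statist. Assoc.} 86, 328--332.
\item Cornacchia, E., Mikulincer, D. and Mossel, E. (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. arXiv:2502.06443.
\item Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
\item Damian, A., Pillaud-Vivien, L., Lee, J. D. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.
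\item Diakonikolas, I., Iakovidis, G., Kane, D. M. and Ma, M. (2026). Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264.
\item Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{Proc. FOCS}, 73--84.
\item Do, N. T. and Dao, Q. H. (2026). Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890.
\item Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Related Fields} 176, 737--755.
\item Guan, Y., Xie, C. and Zhu, L. (2017). Sufficient dimension reduction with mixture multivariate skew-elliptical distributions. \emph{Statist. Sinica} 27, 335--355.
\item Kuentz, V. and Saracco, J. (2010). Cluster-based sliced inverse regression. \emph{J. Korean Statist. Soc.} 39, 251--267.
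\item Kumar, A. and Kannan, R. (2010). Clustering with spectral norm and the $k$-means algorithm. arXiv:1004.1823.
\item Kunisky, D., Wein, A. S. and Bandeira, A. S. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\item Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. \emph{J. Amer. Statist. Assoc.} 120, 135--146.
\item Li, K.-C. (1991). Sliced inverse regression for dimension reduction. \emph{J. Amer. Statist. Assoc.} 86, 316--327.
\item Li, L., Cook, R. D. and Nachtsheim, C. J. (2004). Cluster-based estimation for sufficient dimension reduction. \emph{Comput. Statist. Data Anal.} 47, 175--193.
\item Luo, W. and Guo, Y. (2023). Adjusting inverse regression for predictors with clustered distribution. arXiv:2308.15038.
\item Ma, Y. and Zhu, L. (2012). A semiparametric approach to dimension reduction. \emph{J. Amer. Statist. Assoc.} 107, 168--179.
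\item Mixon, D. G., Villar, S. and Ward, R. (2017). Clustering subgaussian mixtures by semidefinite programming. \emph{Inf. Inference} 6, 389--415.
\item Newman, D. J. and Shapiro, H. S. (1964). Jackson's theorem in higher dimensions. In \emph{On Approximation Theory}, 208--219. Birkh\"auser.
\item Peng, J. and Wei, Y. (2007). Approximating $k$-means-type clustering via semidefinite programming. \emph{SIAM J. Optim.} 18, 186--205.
\item Powell, J. L., Stock, J. H. and Stoker, T. M. (1989). Semiparametric estimation of index coefficients. \emph{Econometrica} 57, 1403--1430.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Wang, Q., Yin, X., Li, B. and Tang, Z. (2020). On aggregate dimension reduction. \emph{Statist. Sinica} 30, 1027--1048.
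\item Xia, Y., Tong, H., Li, W. K. and Zhu, L.-X. (2002). An adaptive estimation of dimension reduction space. \emph{J. R. Stat. Soc. B} 64, 363--410.
\item Yuan, G., Xu, M., Kpotufe, S. and Hsu, D. (2023). Efficient estimation of the central mean subspace via smoothed gradient outer products. arXiv:2312.15469.
\end{list}

\end{document}
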